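# Two-Facility Location Games with Entrance Fees: the Optimal Randomized Total Cost Ratio Is n/2 + O(1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the entrance fee model of facility location, $n$ agents lie on the real line, and an agent pays her distance to a facility plus a public fee that depends on the facility's location. Without fees, randomized strategyproof mechanisms approximate the optimal total cost of two facilities within a constant. With fees, the known bounds were $2$ from below and $O(n)$ from above. We show that the optimal ratio, in the worst case over fee functions, is $n/2+O(1)$. For every lower semicontinuous fee function, we give a lottery over group strategyproof mechanisms with ratio at most $n/2+31$. For every $n\ge5$, we give a fee function under which every mechanism that is strategyproof in expectation has ratio greater than $n/2-1$. This fee function only restricts the facilities to six candidate locations. The lower bound extends to $(n-m)/2$ for $m\ge2$ facilities and $n\ge m+3$ agents.

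## 1 Introduction

In a facility location game, agents report positions on a line and a planner builds facilities to serve them. The planner wants a small total cost, and wants no agent to gain by lying. Procaccia and Tennenholtz [12] proposed measuring the conflict between these goals by the best approximation ratio of a strategyproof mechanism.

The two-facility game is a standard example of the power of randomization. The best deterministic ratio is $n-2$ for $n\ge 5$ [12, 3]. Lu, Wang and Zhou [7] obtained $n/2$ with a randomized mechanism, and Lu, Sun, Wang and Zhu [6] reduced this to $4$. The constant has recently been lowered to $11/3$ by Ma and Peng [8] and to about $3.519$ by Jia [5]. Jia also obtains ratio $6$ for three facilities; see also Aziz, Mackenzie and Suzuki [1]. All these results assume that a facility is equally good wherever it is built.

**Two facilities with entrance fees.** Ma, Xiao, Bai and Khoussainov [9] removed this assumption by attaching an entrance fee to each location. Fees in $\{0,+\infty\}$ give the model with candidate locations [2, 13]. For two facilities, [9] proves a randomized lower bound of $2$ for the total cost. The only upper bound there comes from the deterministic mechanism that builds at the optimal locations of the two extreme agents. Its ratio is stated as $n-1$ in [9], but Tang, Wang, Zhang and Zhao [13, Theorem 4.3 and Example 4.4] show that it is $2n-3$ already for candidate locations.

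Ma et al. observe that the mechanism of [6] does not remain strategyproof under fees, and they single out this gap as an open problem.

| Two facilities, total cost, randomized | Lower bound | Upper bound |
|---|---|---|
| No fees | constant | $\approx3.519$ [5] |
| Entrance fees, previous work | $2$ [9] | $O(n)$ [9]; $2n-3$ for candidate locations [13] |
| Entrance fees, this paper | $n/2-1$ (Theorem 3) | $n/2+31$ (Theorems 1 and 2) |

*Table 1: Worst-case ratios. Our lower bound needs $n\ge5$, and our upper bound needs lower semicontinuous fees. Both hold for candidate locations.*

**Contribution.** We close the gap up to an additive constant.

Our mechanism gives one facility to a random agent. The agents on her left and on her right then compete for the other one. A large difference in distance decides the contest, and a majority vote decides it when the distances are comparable. The winning side must keep its facility far enough from the first one. This last device comes from the dictatorial mechanisms of [6, 3], and sampling an agent's optimal location is used for one facility in [9]. We add the vote, held at a randomly rounded scale, and this yields the optimal leading constant.

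Our lower bound holds for all mechanisms that are strategyproof in expectation, with no anonymity or continuity assumption. Its proof has two parts.

First, suppose two coalitions lie between adjacent candidate locations and must share one facility. We show that the lottery between the two locations is essentially independent of how strongly the coalitions care. This is a relative of the posted-price theorem of Hagerty and Rogerson [4] for bilateral trade. We isolate the two coalitions by using well-separated profiles, as in [3].

Second, we relate such lotteries at different scales through an agent who is almost indifferent between two distant locations. Almost indifferent agents give constant lower bounds in [2, 13, 9]. Here they force the mechanism to favor one agent over about $n/2$ others with probability about $1/2$.

The lower bound holds for every number $m\ge2$ of facilities, provided $n\ge m+3$. It also holds for a fee function with two positive finite values, whose ratio depends on $n$ and $m$.

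Section 2 defines the model and Section 3 collects structural properties. Section 4 presents the mechanism, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Model

Let $N=\{1,\dots,n\}$ be the set of agents and $\mathbf x\in\mathbb R^n$ their position profile. The *entrance fee function* $e:\mathbb R\to[0,+\infty]$ is public. We assume throughout that $e$ is lower semicontinuous and finite somewhere, so that every agent has an optimal location. For a facility location profile $\boldsymbol\ell\in\mathbb R^m$, define
$$\mathrm{cost}(x,\boldsymbol\ell)=\min_{\ell\in\boldsymbol\ell}\bigl(|x-\ell|+e(\ell)\bigr),\qquad TC(\mathbf x,\boldsymbol\ell)=\sum_{j\in N}\mathrm{cost}(x_j,\boldsymbol\ell).$$
Let $OPT(\mathbf x)$ be the optimal total cost.

For a given $e$, a *randomized mechanism* $f$ maps each reported profile to a distribution over $\mathbb R^m$, and costs are taken in expectation. It is *strategyproof* if no agent can lower her cost by changing her own report. Its *approximation ratio* is the least $\rho$ such that $TC(\mathbf x,f(\mathbf x))\le\rho\cdot OPT(\mathbf x)$ for all $\mathbf x$.

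A deterministic mechanism is *group strategyproof* if no coalition can misreport so that all its members strictly gain. A lottery over such mechanisms, drawn independently of the reports, is strategyproof.

We write $g(x)=\min_\ell \mathrm{cost}(x,\ell)$ and let $x^*$ be the leftmost minimizer. We also write $s^+=\max(s,0)$.

## 3 Structural Properties

### 3.1 Undominated Locations

Let $Z=\{\ell:e(\ell)=g(\ell)\}$. Preferences need not be single-peaked on $\mathbb R$, but they are weakly single-peaked on $Z$. The monotonicity of $x^*$ appears in [9], under a different tie-breaking rule.

**Lemma 1.**

1. If $\ell<\ell'$ have finite fees, then $\mathrm{cost}(x,\ell')-\mathrm{cost}(x,\ell)$ is nonincreasing in $x$. The map $x\mapsto x^*$ is nondecreasing.
2. The set $Z$ is closed and contains every $x^*$, and $e$ is $1$-Lipschitz on $Z$.
3. If $\ell,\ell'\in Z$ and $\ell$ lies between $x^*$ and $\ell'$, then $\mathrm{cost}(x,\ell)\le \mathrm{cost}(x,\ell')$.

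*Proof.* (1) The first claim is immediate. Suppose $x<y$ and $y^*<x^*$. An agent at $x$ strictly prefers $x^*$ to $y^*$, because $x^*$ is her leftmost minimizer. By the first claim, so does an agent at $y$, a contradiction.

(2) The function $g$ is $1$-Lipschitz and $g\le e$. Hence $Z=\{e-g\le0\}$ is closed, and $e$ is $1$-Lipschitz on it. Also $g(x^*)\ge g(x)-|x-x^*|=e(x^*)$.

(3) We have $\mathrm{cost}(x,\ell)=\max\{x-(\ell-e(\ell)),\ (\ell+e(\ell))-x\}$. On $Z$, the first term is nonincreasing in $\ell$ and the second is nondecreasing. Therefore $\mathrm{cost}(x,\ell)\le\max\{\mathrm{cost}(x,x^*),\mathrm{cost}(x,\ell')\}=\mathrm{cost}(x,\ell')$. ∎

Suppose one facility stands at $a\in Z$. The *threshold* of $\ell\in Z$ is
$$t(\ell)=\tfrac12\bigl(|\ell-a|+e(\ell)-e(a)\bigr).$$
The next lemma says that a facility at $\ell$ helps only agents who are more than $t(\ell)$ away from $a$, on the side of $\ell$.

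**Lemma 2.** On $Z\cap[a,\infty)$, the function $t$ is continuous, nonnegative and nondecreasing, and for every $x$,
$$\mathrm{cost}(x,\ell)-\mathrm{cost}(x,a)\ge 2t(\ell)-2(x-a)^+ .$$
The mirror statement holds on $Z\cap(-\infty,a]$.

*Proof.* The properties of $t$ follow from Lemma 1(2). For the inequality, note that $\mathrm{cost}(x,\ell)\ge \ell-x+e(\ell)=2t(\ell)+a-x+e(a)$, and subtract $|x-a|+e(a)$. ∎

### 3.2 Cost Curves over Finitely Many Sites

In this subsection, $e$ is $0$ on a finite set $C$ of *sites* and $+\infty$ elsewhere. A mechanism with finite ratio opens a random nonempty set $S\subseteq C$ with $|S|\le m$.

For use in Corollary 1, we also allow the mechanism to add a common *surcharge* $\beta(\mathbf x)\ge0$ to the cost of every agent. The surcharge counts in the total cost but not in $OPT$. Ordinary mechanisms have $\beta=0$. The *cost curve* at profile $\mathbf x$ is
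$$\varphi_{\mathbf x}(y)=\beta(\mathbf x)+\mathbb E\,d(y,S),$$
where $d$ denotes distance. It gives the cost that an agent with true position $y$ would incur under the reports $\mathbf x$.

A *gap* is an interval $[p,q]$ between consecutive sites. Throughout this subsection, the mechanism is strategyproof and has ratio at most $n$. Part (2) of the next lemma is the partial group strategyproofness of [6].

**Lemma 3.**

1. Every cost curve is $1$-Lipschitz, and is concave on every gap.
2. A coalition whose members share a position cannot lower its cost by any joint misreport.
3. Suppose a coalition is at a point $y$ whose unique nearest site is $c$. Suppose all other agents are at sites, and occupy at most $m-1$ sites other than $c$. Then $\varphi_{\mathbf x}(c)=0$.

*Proof.* (1) Each $d(\cdot,S)$ is $1$-Lipschitz, and on a gap it is a minimum of affine functions.

(2) Change the reports one at a time. No step lowers the cost at the common true position.

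(3) If the coalition reports $c$, then $OPT=0$, so the cost curve vanishes at $c$. By (1) and (2), $\varphi_{\mathbf x}(y)\le|y-c|$. This forces $\beta(\mathbf x)=0$ and $c\in S$ almost surely. ∎

The following inequality will carry information from one scale to another.

**Lemma 4 (Transfer).** Let $[p,q]$ be a gap with midpoint $w$ and half-length $h$, and let $0<\delta<h$. Let $P$ be a coalition and $b\notin P$ an agent. Fix all other reports, and write $\varphi[x_P,x_b]$ for the cost curve when all of $P$ reports $x_P$ and $b$ reports $x_b$. Then, for every $y\in\mathbb R$,
$$\varphi[p,y](p)+\varphi[w-\delta,q](q)\ \le\ 2h+4\delta+2\,\varphi[q,y](q).$$

*Proof.* Let $\psi=\varphi[w-\delta,y]$. Coalition $P$ at $p$ can report $w-\delta$, so $\varphi[p,y](p)\le\psi(p)$. Agent $b$ at $q$ can report $y$, so $\varphi[w-\delta,q](q)\le\psi(q)$. By Lemma 3(1),
$$\psi(p)+\psi(q)\le2\psi(w)\le2\psi(w-\delta)+2\delta .$$
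Finally, $P$ at $w-\delta$ can report $q$, so $\psi(w-\delta)\le\varphi[q,y](w-\delta)\le\varphi[q,y](q)+h+\delta$. ∎

The next lemma concerns two coalitions that must share a facility. Up to a small error, they face one fixed lottery over the two ends of their gap, even when one coalition is almost indifferent.

**Lemma 5 (Rigidity).** For every $n$ and $\delta\in(0,1)$ there is a number $\Lambda=\Lambda(n,\delta)$, independent of $C$ and of the mechanism, with the following property.

Let $[p,q]$ be a gap with midpoint $w$ and half-length $h$, and let $P,Q$ be disjoint nonempty coalitions. Fix the remaining agents so that they occupy exactly $m-1$ sites, at distance at least $\Lambda h$ from one another and from $[p,q]$. Then there is $\theta\in[0,1]$ such that
$$\bigl|\varphi(y)-\theta(y-p)-(1-\theta)(q-y)\bigr|\le\delta h\qquad\text{for all }y\in[p,q]$$
holds in each of the three profiles in which $(P,Q)$ is at
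$$(p,q),\qquad (w-\delta h,\ q),\qquad (p,\ w+\delta h).$$

We call $\theta$ the *weight* of $p$, and $1-\theta$ the weight of $q$, at *precision* $\delta$. The proof is in the appendix.

## 4 Utilitarian Version with Two Facilities

### 4.1 The Mechanism

Fix an agent $i\in N$ and a number $\lambda\in[0,1)$. Call the numbers $3^{\lambda+k}$, $k\in\mathbb Z$, *grid points*. For $d>0$, let $\lfloor d\rfloor$ be the largest grid point that is at most $d$. The deterministic mechanism $M_{i,\lambda}$ works as follows.

1. **First facility.** Build it at $a=x_i^*$. Let $d_L=(a-x_{\min})^+$ and $d_R=(x_{\max}-a)^+$.

2. **Votes.** For $r>0$, let $n_L(r)=|\{j:x_j\le a-r\}|$ and $n_R(r)=|\{j:x_j\ge a+r\}|$. The right side *carries* $r$ if $n_R(r)\ge n_L(r)$. Otherwise the left side carries $r$.

3. **Prices.** The price of the right side is
$$p_R=\begin{cases}0,& d_L=0,\\ \lfloor d_L\rfloor,& d_L>0\text{ and the right side carries }\lfloor d_L\rfloor,\\ 3\lfloor d_L\rfloor,&\text{otherwise.}\end{cases}$$
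The right side *wins* if $d_R>0$ and $d_R\ge p_R$. The price $p_L$ and a win of the left side are defined by exchanging the sides.

4. **Second facility.** Let
$$K_R=\{\ell\in Z:\ell\ge x_{\max}^*,\ t(\ell)\ge p_R\},\qquad K_L=\{\ell\in Z:\ell\le x_{\min}^*,\ t(\ell)\ge p_L\}.$$
Build it at $\min K_R$ if the right side wins, and at $\max K_L$ if the left side wins. If no side wins, or the winner's set is empty, build it at $a$.

The prices only restrict locations, and no money is paid. Note that $x_{\min}^*\le a\le x_{\max}^*$, and that $K_L$ and $K_R$ are closed.

At most one side wins. This is clear if $d_L=0$ or $d_R=0$. If $\lfloor d_L\rfloor<\lfloor d_R\rfloor$, then $p_L\ge\lfloor d_R\rfloor>d_L$, and the opposite case is symmetric. If $\lfloor d_L\rfloor=\lfloor d_R\rfloor=r$, then the side that does not carry $r$ has price $3r>\max(d_L,d_R)$.

Our randomized mechanism $M$ draws $i$ and $\lambda$ independently and uniformly, and runs $M_{i,\lambda}$.

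**Theorem 1.** For every lower semicontinuous $e$, each $M_{i,\lambda}$ is group strategyproof. Hence $M$ is strategyproof.

*Proof.* Suppose a coalition $G$ misreports and all its members strictly gain. Primes denote quantities after the misreport. Agent $i$ already has her optimal cost, so $i\notin G$ and $a$ is unchanged. Every member therefore strictly prefers the new second facility $\ell'$ to $a$.

Assume $\ell'>a$. The other case is symmetric, since the argument does not use how tied votes are decided. By Lemma 2,
$$x_j-a>t(\ell')\ge p_R'\ge0\qquad\text{for all }j\in G.\tag{1}$$
In particular, all agents to the left of $a$ are truthful. Thus $d_L'\ge d_L$, and $n_L'(r)\ge n_L(r)$ for all $r>0$.

We claim that $p_R'\ge p_R$. This is trivial if $d_L=0$. Otherwise let $r=\lfloor d_L\rfloor$. Both prices are grid points, with $p_R\le 3r$ and $p_R'\ge\lfloor d_L'\rfloor\ge r$. So $p_R'<p_R$ would imply $p_R'=\lfloor d'_L\rfloor=r$ and $p_R=3r$. The right side would then carry $r$ after the misreport but not before it. By (1), however, all members of $G$ are already counted in $n_R(r)$, so $n_R'(r)\le n_R(r)$. This contradiction proves the claim.

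By (1) and the claim, $d_R>t(\ell')\ge p_R$. Hence the right side also wins under truthful reports. There are two cases.

**Case 1:** $\ell'\ge x_{\max}^*$. Then $\ell'\in K_R$. The truthful second facility $\ell=\min K_R$ satisfies $x_j^*\le\ell\le\ell'$ for every $j$. By Lemma 1(3), nobody gains.

**Case 2:** $\ell'<x_{\max}^*$. Then $t(x_{\max}^*)\ge t(\ell')\ge p_R$, so the truthful second facility is $x_{\max}^*$. Since $\ell'\ge (x'_{\max})^*$, Lemma 1(1) gives $x'_{\max}<x_{\max}$. So $G$ contains an agent at $x_{\max}$, and she already had her optimal cost.

Both cases contradict the choice of $G$. ∎

### 4.2 The Approximation Ratio

**Theorem 2.** For every lower semicontinuous $e$, the approximation ratio of $M$ for the total cost is at most $n/2+31$.

*Proof.* Relabel the agents so that $x_1\le\dots\le x_n$. We compare $M$ with an arbitrary solution $(u,v)$, where $u\le v$ and both fees are finite. By Lemma 1(1), every agent weakly prefers $x_n^*$ to any location on its right, and $x_1^*$ to any location on its left. So we may assume $x_1^*\le u\le v\le x_n^*$.

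Let $o_j=\mathrm{cost}(x_j,(u,v))$, $O=\sum_jo_j$ and $\sigma=v-u$. Let $U$ be the set of agents who weakly prefer $u$ to $v$, and let $V=N\setminus U$. By Lemma 1(1), $U$ is a prefix of $N$. The triangle inequality gives
$$\mathrm{cost}(x_j,x_k^*)\le|x_j-x_k|+o_k\le\begin{cases}o_j+2o_k,&j,k\text{ in the same part},\\ o_j+2o_k+\sigma,&\text{otherwise.}\end{cases}\tag{2}$$
If one part is empty, the first facility alone has expected total cost at most $3O$. So assume $1\in U$ and $n\in V$.

Fix $i\in U$. Let $F$ be the event, over the choice of $\lambda$, that no facility is built at $x_n^*$. Applying (2) with $k=i$ and $k=n$ gives
$$\mathbb E_\lambda\, TC\le O+2no_i+|V|\min(\sigma,2o_n)+|V|\,\sigma\Pr[F].\tag{3}$$
We will show that
$$|V|\,\sigma\Pr[F]\le|V|(2o_1-\sigma)^++8O+20no_i.\tag{4}$$

Put $\tau=\sigma/2-o_i$. If $\tau\le0$, then $\sigma\le 2o_i$ and (4) holds. Assume $\tau>0$. We have
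$$a+e(a)\le x_i+g(x_i)\le u+2o_i.\tag{5}$$
Since $x_n^*\ge v$, it follows that $t(x_n^*)\ge\tau$. Agent $n$ weakly prefers $x_n^*$ to $a$, so Lemma 2 gives $d_R\ge t(x_n^*)\ge\tau$. Hence, if $p_R\le\tau$, the right side wins and $x_n^*$ is built.

So $F$ implies $p_R>\tau$, and in particular $d_L>0$. With $r=\lfloor d_L\rfloor$, one of the following two events must then occur.

**Event $F_1$:** $r>\tau$. Then $(\tau,d_L]$ contains a grid point, so
$$\Pr[F_1]\le\bigl(\log_3(d_L/\tau)\bigr)^+\le(d_L-\tau)^+/\tau .$$
By (5), $d_L\le o_1+2o_i$. Therefore
$$2\tau\Pr[F_1]\le(2o_1-\sigma)^++6o_i.\tag{6}$$

**Event $F_2$:** $r\le\tau<3r$ and $n_R(r)\le n_L(r)$. By (5), an agent $j\in V$ who is not counted in $n_R(r)$ has
$$o_j\ge v-x_j>\sigma-2o_i-r\ge\tau .$$
Hence $|V|\le n_L(r)+O/\tau$. Again by (5), an agent $j$ counted in $n_L(r)$ has $o_j\ge u-x_j\ge r-2o_i$. Hence $r\,n_L(r)\le O+2no_i$.

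Since $\tau<3r$, these two bounds give $|V|\tau\le4O+6no_i$. This inequality does not involve $\lambda$, and it holds unless $F_2$ is empty. So
$$2\tau|V|\Pr[F_2]\le8O+12no_i.\tag{7}$$

As $\sigma=2\tau+2o_i$, inequalities (6) and (7) imply (4). Substituting (4) into (3), for $i\in U$ we get
$$\mathbb E_\lambda\, TC\le9O+22no_i+|V|\bigl[\min(\sigma,2o_n)+(2o_1-\sigma)^+\bigr].$$
The argument did not use how ties are decided. By symmetry, for $i\in V$,
$$\mathbb E_\lambda\, TC\le9O+22no_i+|U|\bigl[\min(\sigma,2o_1)+(2o_n-\sigma)^+\bigr].$$
Now average over $i$ and use the identity $\min(\sigma,s)+(s-\sigma)^+=s$:
$$TC(\mathbf x,M(\mathbf x))\le31\,O+\frac{|U||V|}{n}(2o_1+2o_n)\le\Bigl(31+\frac n2\Bigr)O .\qquad∎$$

## 5 Lower Bounds for Two or More Facilities

**Theorem 3.** Let $m\ge2$ and $n\ge m+3$. There is a set $C$ of $m+4$ sites such that, with fee $0$ on $C$ and $+\infty$ elsewhere, every randomized strategyproof $m$-facility mechanism has total cost ratio greater than $(n-m)/2$. This remains true if the mechanism may add a common surcharge.

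The construction has a central gap $[-1,1]$. On each side of it lies a very short gap, followed by a very long one. We show that, up to a small error, the weight of $-1$ in the central gap is at most the weight that a single agent obtains against a large coalition in the short gap on the right. The mirror statement bounds the weight of $+1$. The two central weights sum to one, so one of the two single agents obtains a weight of about $1/2$ or more.

*Proof.* **The sites.** Let $\varepsilon=1/(100n)$, and choose $h\in(0,\varepsilon]$ with $\Lambda(n,\varepsilon)\,h\le2$. Put
$$\delta=\varepsilon h,\qquad c=1+2h,\qquad D=c+\max\{\Lambda(n,\delta),\,6n^2/\delta\},\qquad E=D+2nD/\varepsilon .$$
The set $C$ consists of
$$-D,\quad -c,\quad -1,\quad 1,\quad c,\quad D$$
and the $m-2$ *remote* sites $E,2E,\dots,(m-2)E$.

Fix a strategyproof mechanism with ratio $\rho$. We may assume $\rho\le n$, so Section 3.2 applies.

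**The agents.** In every profile below, one fixed agent stands at each remote site. Split the other agents into a single agent $z$ and two coalitions $L$ and $R$, of sizes $k_L+1$ and $k_R+1$, where
$$k_L+k_R=n-m-1,\qquad |k_L-k_R|\le1 .$$
Note that $k_L,k_R\ge1$.

Place $z$ at a site $W\in\{-D,D\}$. Apply Lemma 5 to the gap $[-1,1]$ with $(P,Q)=(L,R)$ and precision $\delta$. Let $\theta$ be the weight of $-1$. We will prove, for either choice of $W$, that
$$\rho\ge1+2k_R\,\theta-22n\varepsilon.\tag{8}$$

Choose $b\in R$ and let $B=R\setminus\{b\}$, so $|B|=k_R$. Write $\varphi[x_L,x_z,x_B,x_b]$ for the cost curve under the indicated reports. Let
$$y=\frac{c+D}2-\delta,\qquad g_0=y-c .$$
The unique nearest site to $y$ is $c$, at distance $g_0$. Site $D$ is at distance $g_0+2\delta$, and every other site is at distance at least $g_0+2h$.

**Step 1: the short gap.** Place $L$ and $z$ at $-1$. Apply Lemma 5 to the gap $[1,c]$ with $(P,Q)=(B,\{b\})$ and precision $\varepsilon$. Let $\pi$ be the weight of $c$.

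In the profile $[-1,-1,1,1+h+\delta]$ we have $OPT\le h+\delta$. Each member of $B$ has cost at least $2h\pi-\delta$, and $b$ has cost at least $h-\delta$. Thus $\rho(1+\varepsilon)\ge k_R(2\pi-\varepsilon)+1-\varepsilon$. Since $\rho\le n$, this gives
$$\rho\ge1+2k_R\,\pi-2n\varepsilon.\tag{9}$$
To obtain (8), it remains to show that $\theta\le\pi+10\varepsilon$.

**Step 2: when $b$ moves to $y$, site $1$ is still open with probability about $1-\pi$ or more.** Let $X$ be the profile $[-1,-1,1,y]$. By Lemma 5 and Lemma 3(3),
$$\varphi[-1,-1,1+h-\delta,c](c)\ge2h(1-\pi)-\delta,\qquad \varphi[-1,-1,c,y](c)=0 .$$
Lemma 4, applied to $[1,c]$ with $P=B$, gives $\varphi_X(1)\le2h\pi+5\delta$. All other sites are at distance at least $2h$ from $1$. Hence
$$\Pr\nolimits_X[1\notin S]\le\pi+\tfrac52\varepsilon.\tag{10}$$

**Step 3: agent $b$ takes another facility.** Consider the profile $[-1,-1,1,D]$. Apply Lemma 5 to $[-1,1]$ with $(P,Q)=(L\cup\{z\},B)$ and precision $\delta$. It gives $\varphi[-1,-1,1,D](0)\le1+\delta$.

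In this profile $OPT\le2n$, and $b$ pays at least $D-c$ whenever $D\notin S$. So $\Pr[D\notin S]\le2n^2/(D-c)\le\delta/3$.

Every nonempty $S\subseteq C$ satisfies
$$d(y,S)\le g_0+2\delta+3\cdot\mathbf 1[D\notin S]+\bigl(d(0,S)-1\bigr).$$
If $D\in S$, this holds because $d(0,S)\ge1$. If $D\notin S$, it follows from $d(y,S)\le y+d(0,S)$ and $c+1\le3$. Taking expectations and adding the surcharge to both sides, we get $\varphi[-1,-1,1,D](y)\le g_0+4\delta$.

In $X$, agent $b$ can report $D$. Hence $\varphi_X(y)\le g_0+4\delta$, and therefore
$$\Pr\nolimits_X\bigl[S\cap\{c,D\}=\emptyset\bigr]\le\frac{4\delta}{2h}=2\varepsilon.\tag{11}$$
Also $OPT(X)\le D$, and an agent at a closed remote site pays at least $E-D$. So in $X$, some remote site is closed with probability at most $nD/(E-D)=\varepsilon/2$.

Combine this with (10) and (11). With probability at least $1-\pi-5\varepsilon$, the set $S$ contains site $1$, one of $c$ and $D$, and all the remote sites. This uses all $m$ facilities, so $d(-1,S)=2$. Thus
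$$\varphi_X(-1)\ge2(1-\pi-5\varepsilon).$$

**Step 4: back to the central gap.** In $X$, agent $z$ is at $-1$ and cannot gain by reporting $W$. Therefore
$$\varphi[-1,W,1,y](-1)\ge2(1-\pi-5\varepsilon).\tag{12}$$
By the definition of $\theta$,
$$\varphi[-\delta,W,1,1](1)\ge2\theta-\delta.\tag{13}$$
Lemma 3(3) gives $\varphi[c,W,c,y](c)=0$. The coalition $L\cup B$, when located at $1$, can jointly report $c$. Hence
$$\varphi[1,W,1,y](1)\le2h.\tag{14}$$
Apply Lemma 4 to $[-1,1]$ with $P=L$, and substitute (12), (13) and (14):
$$2(1-\pi-5\varepsilon)+2\theta-\delta\le2+4\delta+4h .$$
Since $\delta\le h\le\varepsilon$, we get $\theta\le\pi+10\varepsilon$. Together with (9), this proves (8).

**Step 5: reflection.** Take $W=D$. The proof of (8) allowed $z$ to be on either side, and it used the remote sites only through lower bounds on their distances. So it also applies after reflecting the line and exchanging $L$ with $R$. The conclusion of Lemma 5 is unchanged by this reflection, except that $\theta$ becomes $1-\theta$. Hence, for the same $\theta$,
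$$\rho\ge1+2k_L(1-\theta)-22n\varepsilon .$$
Let $k=k_L+k_R\ge2$. For every $\theta\in[0,1]$,
$$2\max\{k_R\theta,\ k_L(1-\theta)\}\ge\frac{2k_Lk_R}{k}\ge\frac k2-\frac1{2k}\ge\frac k2-\frac14 .$$
We conclude that
$$\rho\ge1+\frac{n-m-1}2-\frac14-0.22>\frac{n-m}2 .\qquad∎$$

The bound does not depend on fees being zero or infinite.

**Corollary 1.** Let $m\ge2$ and $n\ge m+3$, and let $C$ be as in Theorem 3. Let $e_T$ equal $1/T$ on $C$ and $T$ elsewhere. For every sufficiently large integer $T$, depending on $n$ and $m$, every randomized strategyproof $m$-facility mechanism for $e_T$ has total cost ratio greater than $(n-m)/2$.

*Proof.* Suppose that for infinitely many $T$ there is a strategyproof mechanism $f_T$ with ratio at most $(n-m)/2$. Fix a profile $\mathbf x$. Its optimum under $e_T$ exceeds its optimum under the fees of Theorem 3 by at most $n/T$. So the total cost of $f_T(\mathbf x)$ is bounded in $T$.

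Let $S$ be the set of facilities that $f_T(\mathbf x)$ places in $C$, and put
$$\beta_T=\mathbb E\bigl[\mathrm{cost}(0,\boldsymbol\ell)\,\mathbf 1[S=\emptyset]\bigr].$$
Then $\Pr[S=\emptyset]=O(1/T)$. Moreover $\beta_T$ is bounded, since it is at most the total cost plus $|x_1|$. For each fixed $y$, as $T\to\infty$,
$$\mathrm{cost}(y,f_T(\mathbf x))=\beta_T+\mathbb E\bigl[d(y,S)\,\mathbf 1[S\ne\emptyset]\bigr]+o(1).$$
Take limits of $\beta_T$ and of the law of $S$ along one free ultrafilter on these values of $T$, simultaneously for all $\mathbf x$. The incentive and approximation inequalities pass to the limit. We obtain a strategyproof mechanism on $C$, with a surcharge, whose ratio is at most $(n-m)/2$. This contradicts Theorem 3. ∎

Theorems 1, 2 and 3 together give our main result.

**Corollary 2.** For two facilities and $n\ge5$ agents, the best total cost ratio of a randomized strategyproof mechanism, in the worst case over lower semicontinuous fee functions, lies between $n/2-1$ and $n/2+31$. The same holds in the worst case over finite sets of candidate locations.

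## 6 Conclusions and Future Work

We determined the optimal randomized ratio of the two-facility game with entrance fees up to an additive constant. In the classical model, randomization reduces a linear ratio to a constant. With arbitrary fees, it improves on the ratio $2n-3$ of the extreme-agents mechanism by an asymptotic factor of four, and no more. A lottery over deterministic group strategyproof mechanisms already achieves this. Requiring strategyproofness only in expectation therefore gains at most an additive constant in the worst case.

Two questions remain open here. For $m\ge3$ we prove only a lower bound, and we do not know whether some randomized strategyproof mechanism has a ratio bounded in terms of $n$ and $m$ for all fee functions. Also, Lemma 5 and Corollary 1 use compactness, so they do not say how large the ratio between the highest and lowest fee must be before the linear lower bound applies.

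## References

[1] H. Aziz, S. Mackenzie and M. Suzuki. Anchoring for truthfulness: the random-anchor volume mechanism for multi-facility location. arXiv:2608.16550, 2026.

[2] M. Feldman, A. Fiat and I. Golomb. On voting and facility location. In *EC*, 2016.

[3] D. Fotakis and C. Tzamos. On the power of deterministic mechanisms for facility location games. *ACM Transactions on Economics and Computation*, 2(4), 2014.

[4] K. M. Hagerty and W. P. Rogerson. Robust trading mechanisms. *Journal of Economic Theory*, 42(1), 1987.

[5] J. Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.

[6] P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In *EC*, 2010.

[7] P. Lu, Y. Wang and Y. Zhou. Tighter bounds for facility games. In *WINE*, 2009.

[8] M. Ma and B. Peng. Breaking the 4-approximation barrier in strategyproof two-facility location. arXiv:2608.09061, 2026.

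[9] M. Ma, M. Xiao, T. Bai and B. Khoussainov. Facility location games beyond single-peakedness: the entrance fee model. arXiv:2204.11282, 2022.

[10] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2), 2002.

[11] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

[12] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. In *EC*, 2009.

[13] Z. Tang, C. Wang, M. Zhang and Y. Zhao. Mechanism design for facility location games with candidate locations. arXiv:2010.09640, 2020.

## A Proof of Lemma 5

Translate and rescale so that the gap is $[-1,1]$. For $(u,v)\in[0,1]^2$, let $\varphi_{u,v}$ be the cost curve, restricted to $[-1,1]$, when $P$ is at $-u$ and $Q$ is at $v$.

**Three properties.** For $\Lambda\ge4$ and $\eta=8n^2/\Lambda$, the family $(\varphi_{u,v})$ satisfies the following.

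- (a) $\varphi_{u,v}(-u)\le\varphi_{u',v}(-u)$ and $\varphi_{u,v}(v)\le\varphi_{u,v'}(v)$ for all $u,u',v,v'\in[0,1]$.
- (b) $\varphi_{u,v}(0)=1$ whenever $uv=0$.
- (c) Each $\varphi_{u,v}$ is within $\eta$ of an affine function, in the supremum norm.

Property (a) is Lemma 3(2).

For (b), the cost at $0$ is always at least $1$. Suppose $u=0$ and $v>0$. Coalition $P$ can report $1$, and then the cost curve vanishes at $1$, by Lemma 3(3) applied to $Q$. So the cost of $P$ is at most $1$. The case $u>0$, $v=0$ is symmetric. If $u=v=0$, then $P\cup Q$ can jointly report $1$, which makes $OPT=0$.

For (c), we have $OPT\le2n$, so the expected total cost is at most $2n^2$. By Markov's inequality, with probability at least $1-\eta$ every agent is within $\Lambda/4$ of $S$. In that event, $m-1$ facilities are within $\Lambda/4$ of the $m-1$ occupied outside sites, and hence at distance at least $3\Lambda/4$ from the gap. The last facility is within $\Lambda/4+2\le3\Lambda/4$ of every point of the gap. It therefore serves the whole gap. As it lies outside $(-1,1)$, the function $d(\cdot,S)$ is affine on the gap. In the remaining event, $d(\cdot,S)$ is within $1$ of the constant $d(0,S)$ on the gap. This proves (c).

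**The exact case.** Consider any family of $1$-Lipschitz functions that satisfies (a), (b) and (c) with $\eta=0$. Write
$$\varphi_{u,v}(y)=1+H(u,v)+A(u,v)\,y,\qquad |A|\le1 .$$
We show that $A$ is constant and $H=0$ on $(0,1]^2$.

By (a), $A$ is nondecreasing in $u$ and nonincreasing in $v$. In particular it is Lebesgue measurable. By (a), (b) and the envelope formula [11, 10],
$$H(u,v)-uA(u,v)=-\int_0^uA(s,v)\,ds,\qquad H(u,v)+vA(u,v)=\int_0^vA(u,s)\,ds.\tag{15}$$
Subtracting the first identity from the second,
$$(u+v)A(u,v)=\int_0^uA(s,v)\,ds+\int_0^vA(u,s)\,ds.\tag{16}$$

Let $\chi$ be smooth with compact support in $(0,1)^2$. Multiply (16) by the mixed derivative $\chi_{uv}$, integrate over the square, and integrate the right side by parts. This gives
$$0=\iint A\cdot\bigl((u+v)\chi_{uv}+\chi_u+\chi_v\bigr)=\iint A\cdot\bigl((u+v)\chi\bigr)_{uv}.$$
Every test function on $(0,1)^2$ has the form $(u+v)\chi$. So $A_{uv}=0$ in the sense of distributions. Hence $A(u,v)=\alpha_1(u)+\alpha_2(v)$ almost everywhere, with $\alpha_1,\alpha_2$ bounded and measurable.

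Substituting into (16), for almost all $(u,v)$ we get
$$u\alpha_1(u)-\int_0^u\alpha_1=\int_0^v\alpha_2-v\alpha_2(v).$$
Both sides must equal one constant almost everywhere. This constant is $0$, because the left side is $O(u)$. Thus the locally absolutely continuous function $u^{-1}\int_0^u\alpha_1$ has derivative zero almost everywhere, and $\alpha_1$ is almost everywhere constant. The same holds for $\alpha_2$. So $A$ equals a constant $A_0$ almost everywhere, and by monotonicity it equals $A_0$ on all of $(0,1)^2$.

For $u=1$ and $0<v<1$, equation (16) now reads
$$(1+v)\bigl(A(1,v)-A_0\bigr)=\int_0^v\bigl(A(1,s)-A_0\bigr)\,ds .$$
So $\sup_{0<v<1}|A(1,v)-A_0|$ is at most half of itself, and it vanishes. The edge $v=1$ is symmetric, and then (16) gives $A(1,1)=A_0$. Finally, (15) gives $H=0$ on $(0,1]^2$. With $\theta=(1+A_0)/2$, we have shown that
$$\varphi_{u,v}(y)=\theta(y+1)+(1-\theta)(1-y)\qquad\text{for all }(u,v)\in(0,1]^2.\tag{17}$$

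**Compactness.** By (a) and (b), $\varphi_{u,v}(-u)\le\varphi_{0,v}(-u)\le2$. So all our cost curves belong to the set $\mathcal X$ of $1$-Lipschitz functions from $[-1,1]$ to $[0,4]$. This set is compact in the supremum norm. By Tychonoff's theorem, $\mathcal X^{[0,1]^2}$ is compact.

For a family $\Phi=(\varphi_{u,v})$ in this space, define
$$\Delta(\Phi)=\min_{\theta\in[0,1]}\ \max_{(u,v)\in\{(1,1),(\delta,1),(1,\delta)\}}\ \max_{y\in[-1,1]}\bigl|\varphi_{u,v}(y)-\theta(y+1)-(1-\theta)(1-y)\bigr| .$$
The function $\Delta$ is continuous. Let $\mathcal K_\eta$ be the set of families that satisfy (a), (b), (c) and $\Delta\ge\delta$. These sets are closed, and they shrink as $\eta$ decreases. Their intersection over all $\eta>0$ is empty by (17).

Hence $\mathcal K_{\eta_0}$ is empty for some $\eta_0>0$ that depends only on $\delta$. The lemma holds with $\Lambda=\max\{4,\ 8n^2/\eta_0\}$. ∎
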